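\documentclass[11pt]{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{pgfplots}
\pgfplotsset{compat=1.17}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[colorlinks=true,allcolors=teal]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\title{The Exact Prediction Accuracy for Online EFX Allocations\\ with Two Identical Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Indivisible goods arrive one at a time, and each must be given on arrival to one of two agents who share an additive, normalized valuation. The final allocation should be \emph{$a$-approximately envy-free up to any good ($a$-EFX)}. Factors above $\varphi-1\approx0.618$ cannot be guaranteed without further information. Melissourgos and Protopapas showed that they can be guaranteed with a prediction of the values whose total variation error is small enough. They gave a sufficient and a necessary bound on this error, and asked for the gap between the two to be closed.

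We close it for every $a\in(\varphi-1,1]$. The largest tolerable error is an explicit function of $a$ with four rational pieces. For $a\ge\sqrt{2/3}$ it equals $\frac{1-a}{2+3a}$. Neither of the earlier bounds is tight. We give an algorithm that attains the threshold with a constant number of operations per good, and matching impossibility results that use at most six goods. In particular, predictions improve the worst-case factor if and only if their error is below $(7\sqrt5-15)/6\approx0.1087$.
\end{abstract}

\section{Introduction}

An allocation is \emph{envy-free} if nobody prefers another agent's bundle to her own. With indivisible goods this is often too much to ask, and the standard response is to tolerate envy that disappears when a single good is removed from the envied bundle. If it suffices that some good has this effect, one obtains \emph{envy-freeness up to one good (EF1)}~\cite{LMMS04,Bud11}. If every good must have it, one obtains \emph{envy-freeness up to any good (EFX)}~\cite{GMT14,CKM19}. The approximate version, \emph{$a$-EFX}, lets an agent's own value fall short by a factor $a\in[0,1]$ in each comparison~\cite{PR20}.

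For agents with the same additive valuation, exact EFX is easy to achieve offline. The situation is different \emph{online}, where each good must be allocated before the next one is seen. Even with two identical agents and a known total value, the best guarantee is $(\varphi-1)$-EFX, where $\varphi$ is the golden ratio. With three agents, or with two different valuations, no positive factor can be guaranteed~\cite{NPT25,MP25}.

Melissourgos and Protopapas~\cite{MP25} therefore gave the algorithm a \emph{prediction} of the value of each arrival, in the spirit of learning-augmented algorithms~\cite{LV21}. Predicted and true values both sum to $1$. The \emph{error} $D$ is their total variation distance, and the \emph{accuracy} is $\eta=1-D$. Their main positive result concerns two identical agents and $a\in(\varphi-1,1]$. They prove that $a$-EFX
\begin{equation}\label{eq:old}
\begin{aligned}
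&\text{can be guaranteed if} && D\le \frac{4+a-a^2}{(2+a)(5-a)}\cdot\frac{1-a}{1+a} && \text{\cite[Theorem 14]{MP25}},\\
&\text{cannot be guaranteed if} && D> \frac{1-a}{\min\{2a(2+a),4\}} && \text{\cite[Theorem 10]{MP25}}.
\end{aligned}
\end{equation}
Closing this gap is their first open problem. To our knowledge, neither bound has been improved since.

\subsection{Our results}

We answer the following question: \emph{what is the largest prediction error under which two identical agents can be guaranteed an $a$-EFX allocation?} Let $a_1\approx0.6418$ be the positive root of $2a^3+6a^2=3$, let $a_2\approx0.6554$ be the positive root of $a^3+4a^2=2$, and let $a_3=\sqrt{2/3}\approx0.8165$. Define
\begin{equation}\label{eq:dstar}
d^*(a):=\begin{cases}
\dfrac{(1-a)(3+3a-a^2)}{6(1+a)^2}, & \varphi-1<a\le a_1,\\[2.2ex]
\dfrac{(1-a)^2}{2a}, & a_1\le a\le a_2,\\[2.2ex]
\dfrac{(1-a)(2+2a-a^2)}{4(1+a)^2}, & a_2\le a\le a_3,\\[2.2ex]
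\dfrac{1-a}{2+3a}, & a_3\le a\le1.
\end{cases}
\end{equation}
We prove that, for every $a\in(\varphi-1,1]$,
\begin{center}
\emph{$a$-EFX can be guaranteed under error at most $D$ if and only if $D\le d^*(a)$.}
\end{center}
Theorem~\ref{thm:neg} gives the impossibility result and Theorem~\ref{thm:pos} gives the algorithm.

Figure~\ref{fig:bounds} compares $d^*$ with~\eqref{eq:old}. As $a\to1$, the two earlier bounds behave like $(1-a)/6$ and $(1-a)/4$, whereas $d^*(a)$ behaves like $(1-a)/5$. For every $a\in(\varphi-1,1)$ we have $d^*(a)>\frac25\cdot\frac{1-a}{1+a}$. The latter quantity exceeds the first bound in~\eqref{eq:old}, and it was previously known to suffice only for predictions with two distinct values~\cite[Corollary 19]{MP25}.

\begin{figure}[t]
\centering
\begin{tikzpicture}
\begin{axis}[width=0.78\textwidth,height=6.3cm,axis lines=left,
 xmin=0.6,xmax=1.02,ymin=0,ymax=0.13,samples=80,
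 xlabel={EFX approximation $a$},ylabel={error $D$},
 scaled y ticks=false,ytick={0,0.04,0.08,0.12},
 yticklabels={0,0.04,0.08,0.12},
 legend style={draw=none,font=\small},legend cell align=left]
\addplot[green!50!black,thick,dashed,domain=0.618:1]{(1-x)/min(2*x*(2+x),4)};
\addlegendentry{earlier impossibility bound}
\addplot[red!70!black,very thick,domain=0.618:0.6418]{(1-x)*(3+3*x-x*x)/(6*(1+x)^2)};
\addlegendentry{exact threshold $d^*(a)$}
\addplot[red!70!black,very thick,forget plot,domain=0.6418:0.6554]{(1-x)^2/(2*x)};
\addplot[red!70!black,very thick,forget plot,domain=0.6554:0.8165]{(1-x)*(2+2*x-x*x)/(4*(1+x)^2)};
\addplot[red!70!black,very thick,forget plot,domain=0.8165:1]{(1-x)/(2+3*x)};
\addplot[blue,thick,dash dot,domain=0.618:1]{(4+x-x*x)*(1-x)/((2+x)*(5-x)*(1+x))};
\addlegendentry{earlier algorithm}
\end{axis}
\end{tikzpicture}
\caption{Tolerable error for two identical agents. The solid curve is given by Theorems~\ref{thm:neg} and~\ref{thm:pos}. The other two curves are the bounds~\eqref{eq:old} of~\cite{MP25}.}
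\label{fig:bounds}
\end{figure}

The algorithm rests on a dichotomy. If the prediction admits a nearly balanced split, a suitable split can be followed blindly. Otherwise, the predicted value of every set of goods is far from $1/2$. We then consider the minimal sets whose predicted value is above $1/2$. Such a set can safely be given to one agent as soon as one of its goods turns out to have small true value. The algorithm fills the first agent's bundle greedily and watches at most three test goods. If a test good is small, it commits the corresponding set to the second agent. If none is small, the test goods give the first agent enough value for the greedy rule to succeed. Two configurations need separate treatment: three dominant goods, and one further configuration that matters only for $a<a_2$.

\subsection{Further related work}

Online fair division of indivisible goods was studied early on by~\cite{AAGW15}, with food banks as the motivation. The value of knowing each agent's total, or the multiset of her values, was examined by~\cite{NPT25} and later by~\cite{NT26}. Competitive ratios for many fairness notions, with and without normalization, are given in~\cite{CT26}, and randomized algorithms against an oblivious adversary are studied in~\cite{CTW26}. Chen~\cite{Che26} considers predictions in which every value is correct up to a factor $E$, and shows that the best EFX factor is $\Theta(1/E^2)$. Those results do not apply here, since a small total variation error allows an unbounded multiplicative error on individual goods. With identical valuations and a known total, the setting is also close to semi-online scheduling on two machines~\cite{KKST97}.

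We borrow several ingredients. The greedy rule of Section~\ref{sec:greedy} is the rule of~\cite[Theorem 2]{MP25} with a different cap (see also~\cite{NPT25}). The calculation showing that a balanced EFX split survives small errors is that of~\cite[Proposition 17]{MP25}. Our adversaries extend the pattern of~\cite[Theorem 10]{MP25}, in which small goods are followed by two large goods with perturbed values; ours may also perturb a small good in response to earlier decisions. Finally, the minimal sets mentioned above are the minimal winning coalitions of a weighted majority game~\cite{vNM44}, although we use no results from that theory.

\section{Preliminaries}\label{sec:prelim}

We write $S+g$ for $S\cup\{g\}$ and $S-g$ for $S\setminus\{g\}$, and we let $\varphi=\frac{1+\sqrt5}{2}$.

\paragraph{The model}
We use the model of~\cite{MP25} with two identical agents. Goods $g_1,\dots,g_T$ arrive in this order. The true value $v(g_t)\ge0$ is revealed when $g_t$ arrives, and $g_t$ must then be allocated irrevocably. Beforehand, the algorithm receives the target $a$ and predicted values $p(g_1),\dots,p(g_{T'})\ge0$. Both $v$ and $p$ are additive and have total $1$. Algorithms are deterministic and are not told $T$.

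Let $M=\{g_1,\dots,g_{\max\{T,T'\}}\}$, and extend $v$ and $p$ to $M$ by zeros. The error is
\[
\mathrm{TV}(p,v)=\tfrac12\sum_{g\in M}|v(g)-p(g)|=\sum_{g\in M}\max\{v(g)-p(g),0\}=\max_{S\subseteq M}|v(S)-p(S)|.
\]

\paragraph{Approximate EFX}
A partition $(B_1,B_2)$ of the goods is \emph{$a$-EFX} if $v(B_i)\ge a\cdot v(B_j-g)$ whenever $i\neq j$ and $g\in B_j$. Deleting goods of value $0$ preserves this property. So if $T<T'$, we may pretend that the missing goods arrive with value $0$, and from now on all of $M$ is allocated. Put
\[
L:=\frac{a}{1+a},\qquad U:=\frac1{1+a},\qquad \delta:=U-L=\frac{1-a}{1+a}.
\]
Then $L+U=1$ and $U-aL=1-a$. For $g\in B$, the inequality $v(M\setminus B)\ge a\cdot v(B-g)$ is equivalent to
\begin{equation}\label{eq:feas}
v(B)\le U+L\cdot v(g).
\end{equation}
We call $B$ \emph{feasible} if~\eqref{eq:feas} holds for all $g\in B$. An allocation is $a$-EFX exactly when both bundles are feasible. Singletons and bundles of value at most $U$ are feasible. Feasibility of $B$ depends only on the values of the goods in $B$.

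\paragraph{Parameters}
Let $\beta:=(a^2+a-1)/a$, which is positive for $a>\varphi-1$, and define
\[
\mu:=\begin{cases}
aL/3, & \varphi-1<a\le a_1,\\
\beta, & a_1\le a\le a_2,\\
aL/2, & a_2\le a\le a_3,\\
a/(2+3a), & a_3\le a\le 1,
\end{cases}
\qquad c:=\frac{1-\mu}{2},\qquad d:=\delta c,\qquad h:=\min\{L,c+d\}.
\]
Substitution shows that $d=d^*(a)$, and that
\begin{equation}\label{eq:id}
c+d=U(1-\mu),\qquad c-d=L(1-\mu),\qquad 1-a=L(1-\beta),\qquad aL-\delta=L\beta .
\end{equation}
Unless stated otherwise, $a\in(\varphi-1,1)$ is fixed. The next lemma collects the estimates we need.

\begin{lemma}\label{lem:par}
The function $\mu$ is continuous and increasing on $(\varphi-1,1]$, so $d^*$ is continuous and strictly decreasing. Moreover:
\begin{enumerate}[(i)]
\item $\frac1{13}<\mu\le\frac15$, \ $0.4\le c<0.5$, \ and \ $2d<\delta<0.237$.
\item If $a\ge a_1$, then $\mu\le\min\{\beta,aL/2\}$.
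\item If $a\ge a_2$, then $2\mu=ah$, \ $c+d-\mu\le h$, \ and \ $d<\mu$.
\item If $a\le a_2$, then $\mu=\max\{aL/3,\beta\}$, \ $c-d\le1-a$, \ and \ $aL\le\delta+\mu$. Also $\delta>0.207$, \ $L<0.4$, \ $aL<0.26$, \ and \ $aL-\mu<0.171$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each of the four expressions for $\mu$ is increasing in $a$, and
\begin{gather*}
\beta-\frac{aL}3=\frac{2a^3+6a^2-3}{3a(1+a)},\qquad
\beta-\frac{aL}2=\frac{a^3+4a^2-2}{2a(1+a)},\\
\frac{aL}2-\frac a{2+3a}=\frac{a(3a^2-2)}{2(1+a)(2+3a)}.
\end{gather*}
This gives continuity, part (ii), and the first claim of (iv). It also shows that $\mu=\min\{aL/2,\,a/(2+3a)\}$ for $a\ge a_2$. Part (i) follows by monotonicity, since $aL=\delta=\sqrt5-2$ at $a=\varphi-1$.

For (iii), note that $a(c+d)=L(1-\mu)$. This is at least $2\mu$ if $\mu\le a/(2+3a)$, and it equals $2\mu$ if $\mu=a/(2+3a)$. Hence $2\mu=\min\{aL,a(c+d)\}=ah$. Next, $\mu(1+U)/\delta=\mu(2+a)/(1-a)$ is increasing and equals $1$ at $a_2$. So $\delta\le\mu(1+U)$. By~\eqref{eq:id} this says that $c+d-\mu\le L$, and it also gives $d<\delta/2<\mu$.

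In (iv), the second and third claims follow from $\mu\ge\beta$ and~\eqref{eq:id}. The bounds on $\delta$, $L$ and $aL$ follow from $a_2<0.656$. Finally, $aL-\mu\le\frac23aL<0.171$ if $a\le0.65$, and $aL-\mu\le aL-\beta<0.26-0.11$ if $a\ge0.65$.
\end{proof}

\section{A Rule without Predictions}\label{sec:greedy}

We begin with a subroutine that ignores the prediction. The \emph{greedy rule} gives the arriving good to agent 1 if her value then remains at most $U$. Otherwise the good is \emph{rejected} and goes to agent 2. If $g$ is rejected, the final allocation satisfies $v(B_1)+v(g)>U$, and therefore
\begin{equation}\label{eq:rej}
v(B_2-g)<L .
\end{equation}
For small $a$, the rule can fail in only one way.

\begin{lemma}\label{lem:greedy}
Let $a\le a_2$. Suppose that all goods are allocated by the greedy rule and the result is not $a$-EFX. Then $v(B_1)<aL$, and $B_2$ consists of two goods, each with true value in $(1-a,L)$.
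\end{lemma}

\begin{proof}
The bundle $B_1$ is feasible, so $B_2$ is not. Hence $|B_2|\ge2$, and some $g\in B_2$ satisfies $v(B_1)<a\cdot v(B_2-g)<aL$. Every rejected good therefore has value greater than $U-aL=1-a>1/3$, so $|B_2|=2$. By~\eqref{eq:rej}, both goods have value less than $L$.
\end{proof}

\section{Algorithms with Predictions}

\subsection{Predictions that can be followed blindly}

Call $p$ \emph{polarized} if no set $S\subseteq M$ has $p(S)\in[c,1-c]$. Call a good \emph{large} if its predicted value exceeds $\mu$. By Lemma~\ref{lem:par}(i), there are at most $12$ large goods.

\begin{proposition}\label{prop:blind}
In time $O(T'\log T')$ one can decide whether $p$ is polarized and, if it is not, compute an allocation that is $a$-EFX for every $v$ with $\mathrm{TV}(p,v)\le d$.
\end{proposition}

\begin{proof}
Search for a partition of the large goods into two parts, each of predicted value at most $1-c$. If there is none, $p$ is polarized. Otherwise, add the remaining goods in non-increasing order of predicted value, each to the part whose predicted value is currently smaller. Name the final parts so that $p(A_1)\le p(A_2)$, and put any goods after $g_{T'}$ in $A_1$. We claim that
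\[
p(A_2)-p(A_1)\le\min\Big\{\mu,\ \min_{g\in A_2}p(g)\Big\}.
\]
If $A_2$ contains only large goods, then $p(A_2)\le1-c$, so the difference is at most $1-2c=\mu$ and the claim holds. Otherwise, let $g$ be the last good added to $A_2$. It has the smallest predicted value in $A_2$, and the difference is at most $p(g)\le\mu$.

In particular $c\le p(A_1)\le\frac12$, so $p$ is not polarized. The bundle $A_1$ is feasible because $v(A_1)\le\frac12+d\le U$. Since $d\le\delta\cdot p(A_1)$, every $g\in A_2$ satisfies
\[
a\cdot v(A_2-g)\le a\,(p(A_1)+d)\le p(A_1)-d\le v(A_1).\qedhere
\]
\end{proof}

\subsection{Combining predictions and true values}

For polarized predictions the algorithm must react to the true values. We first show how much an adversary can achieve against any algorithm, and then match this bound.

\subsubsection{Impossibility results}

\begin{theorem}\label{thm:neg}
Consider two agents with the same additive, normalized valuation. Let $a\in(\varphi-1,1]$ and $D>d^*(a)$. No algorithm outputs an $a$-EFX allocation on all inputs with error at most $D$. This holds even if $T=T'\le6$ and all values are positive.
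\end{theorem}

Call a bundle $B$ \emph{full} if $v(B)\ge U+L\cdot v(g)$ for some $g\in B$. We show that error $d$ is enough to force a full bundle; the theorem then follows by continuity. Our adversaries begin with a good $g_1$ of value $0$, and we name its recipient agent 1. They use three endings.

\begin{lemma}\label{lem:end}
Suppose that agent 1 holds $g_1$, with $v(g_1)=0$, and that exactly two goods remain, with true values $r$ and $s$. In each of the following situations, some final bundle is full.
\begin{enumerate}[(a)]
\item Each agent holds a good of value at least $\mu$, and $s=c+d$.
\item Agent 2 holds nothing, agent 1 holds total value $as$, and $r,s\le L$.
\item Agent 1 holds only $g_1$, agent 2 holds a good of value $\mu$, $r,s\le c-d$, and $r+s\ge U$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The recipient of the good of value $s$ already holds a good $g$ with $v(g)\ge\mu$. Her final value is at least $v(g)+U(1-\mu)\ge v(g)+U(1-v(g))=U+L\cdot v(g)$.

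(b) If agent 1 receives at least one of the two goods, her value is at least $1-L=U$, and she holds $g_1$. Otherwise agent 2 receives both. Since $as+r+s=1$, we have $s=U(1-r)$, so her value is $U+Lr$.

(c) If agent 2 receives at least one of the two goods, her value is at least $1-(c-d)=U+L\mu$. Otherwise agent 1 has value at least $U$ and holds $g_1$.
\end{proof}

\begin{lemma}\label{lem:five}
If $a_1\le a<1$, an adversary with five goods and error at most $d$ can force a full bundle.
\end{lemma}

\begin{proof}
Let $w:=\max\{\mu,2d\}$ and $w':=ah-\mu$. We first check that
\begin{equation}\label{eq:w}
\mu\le w'\le w\le w'+d.
\end{equation}
If $a\ge a_2$, this holds because $w'=\mu$ and $d<\mu$. If $a\le a_2$, then $h=L$ and $\mu=\beta\le aL/2<0.13$. Hence $w'\ge\mu$ and $2d=\delta(1-\mu)>\mu$. By~\eqref{eq:id}, $w-w'=\delta+2L\mu-aL=L\mu$, which lies in $[0,d]$. This proves~\eqref{eq:w}.

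The prediction is $p=(0,\ \mu,\ w,\ c-w,\ c)$. The adversary reveals $0$ and $\mu$. It then reveals $w$ if $g_2$ went to agent 2, and $w'$ otherwise. It finishes according to the table.
\begin{center}
\begin{tabular}{cclc}
recipient of $g_2$ & recipient of $g_3$ & true values & ending\\ \hline
2 & 1 & $(0,\ \mu,\ w,\ c-w-d,\ c+d)$ & (a)\\
2 & 2 & $(0,\ \mu,\ w,\ c-w+d,\ c-d)$ & (c)\\
1 & 2 & $(0,\ \mu,\ w',\ c-w'-d,\ c+d)$ & (a)\\
1 & 1 & $(0,\ \mu,\ w',\ 1-(1+a)h,\ h)$ & (b)
\end{tabular}
\end{center}
Each vector sums to $1$. The entry $1-(1+a)h$ equals $1-a$ if $h=L$, and equals $\mu$ if $h=c+d$, so it lies in $(0,L]$. All other entries after the first are positive, since $w+d<0.237+0.119<c$.

\emph{The endings apply.} For rows 1 and 3 this follows from~\eqref{eq:w}. In row 4, agent 1 holds value $\mu+w'=ah$. In row 2, we have $c-w+d\le c-d$ because $w\ge2d$. Also $d\le\delta a=(1-a)L$, so $\mu+w\le\mu+w'+d\le aL+d\le L$. The last two goods in row 2 therefore have total value at least $U$.

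\emph{The error is at most $d$.} This is clear in rows 1 and 2. In row 3, by~\eqref{eq:w}, only the last entry exceeds its prediction, and it does so by $d$. Consider row 4. If $w'=w$, the error is $|h-c|$, which is at most $d$ because $c-d\le L$. If $w'<w$, then $\mu<w=2d<\delta$. Hence $c>(1-\delta)/2=L$ and $h=L$. Only the fourth entry exceeds its prediction, and it does so by
\[
(1-a)-(c-2d)=d+L(\mu-\beta)\le d,
\]
where we used~\eqref{eq:id} and Lemma~\ref{lem:par}(ii).
\end{proof}

\begin{lemma}\label{lem:six}
If $\varphi-1<a\le a_1$, an adversary with six goods and error at most $d$ can force a full bundle.
\end{lemma}

\begin{proof}
Here $\beta\le\mu=aL/3<0.087$ and $d>0.08$. Put
\[
w:=(1+L)\mu,\qquad q:=1-a-d,\qquad e:=(1-a)-(c-d)=L(\mu-\beta).
\]
Then $0\le e\le L\mu\le d<q$. The prediction is $p=(0,\ \mu,\ \mu,\ w,\ q,\ c)$. Its sum is $3\mu+L\mu+(1-a)+L(1-\mu)=aL+L+1-a=1$.

The adversary reveals $0,\mu,\mu$. The value of $g_4$ depends only on the recipients of $g_2$ and $g_3$, and the last two values may also depend on the recipient of $g_4$.
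\begin{center}
\begin{tabular}{cclc}
recipients of $g_2,g_3$ & recipient of $g_4$ & $(v(g_4),v(g_5),v(g_6))$ & ending\\ \hline
different & either & $(w,\ q-d,\ c+d)$ & (a)\\
both 1 & 2 & $(\mu,\ q-d+L\mu,\ c+d)$ & (a)\\
both 1 & 1 & $(\mu,\ 1-a,\ L)$ & (b)\\
both 2 & 2 & $(w+e,\ c-d,\ c-d)$ & (c)\\
both 2 & 1 & $(w+e,\ q-d,\ c+d-e)$ & see below
\end{tabular}
\end{center}
The five rows differ from $(w,q,c)$ by
\[
(0,-d,d),\quad(-L\mu,L\mu-d,d),\quad(-L\mu,d,L\mu-d),\quad(e,d-e,-d),\quad(e,-d,d-e),
\]
respectively. So each row gives a normalized valuation with error $d$.

Ending (a) clearly applies in rows 1 and 2. Ending (b) applies in row 3, since $3\mu=aL$ and $1-a\le L$. Ending (c) applies in row 4, since $2(c-d)=2a(1-\mu)U\ge U$.

In row 5, consider the recipient of $g_6$. If it is agent 1, she holds $g_1$ and has value at least $w+c+d=U+2L\mu\ge U$. If it is agent 2, she holds a good of value $\mu$ and has value at least $2\mu+c+d-e=U+L\mu+(\mu-e)\ge U+L\mu$. Either way, the recipient's bundle is full.
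\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
By continuity, there is $a'\in(\varphi-1,a)$ with $d^*(a')\le D$. Run the adversary of Lemma~\ref{lem:five} or Lemma~\ref{lem:six} with parameter $a'$. Fullness gives a bundle $B$ and a good $g\in B$ with $v(M\setminus B)\le a'\cdot v(B-g)$. Since $v(g)<1$, this forces $v(B-g)>0$. Hence $v(M\setminus B)<a\cdot v(B-g)$, and the allocation is not $a$-EFX.

Only $g_1$ has value $0$. To make its value positive, multiply the prediction and all true vectors by $1-\varepsilon$ and give $g_1$ the value $\varepsilon$. The error does not increase. There are finitely many plays, each ending with a strict violation, so all violations persist when $\varepsilon>0$ is small enough.
\end{proof}

\subsubsection{Positive results}

\begin{theorem}\label{thm:pos}
Consider two agents with the same additive, normalized valuation, and let $a\in(\varphi-1,1]$. Algorithm~\ref{alg:main} outputs an $a$-EFX allocation on every input with error at most $d^*(a)$, whether or not $T=T'$. It uses $O(T'\log T')$ arithmetic operations before the first arrival and $O(1)$ per good.
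\end{theorem}

\begin{algorithm}[ht]
\caption{An $a$-EFX allocation for two identical agents under error at most $d^*(a)$}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE A target $a\in(\varphi-1,1]$ and a prediction $p$.
\IF{$a=1$}
\STATE Follow an exact EFX allocation for $p$, giving unpredicted goods to a poorer agent.
\ELSIF{$p$ is not polarized}
\STATE Follow the allocation of Proposition~\ref{prop:blind}.
\ELSE
\STATE Let $z,y,x$ be three goods of highest predicted value, with $p(z)\ge p(y)\ge p(x)$.
\IF{$p(z)>1/2$ \OR $p(x)+p(y)>1/2$}
\STATE Use the rule of Proposition~\ref{prop:three}.
\ELSIF{$a\ge a_2$}
\STATE Use the rule of Proposition~\ref{prop:high}.
\ELSE
\STATE Use the rule of Proposition~\ref{prop:low}.
\ENDIF
\ENDIF
\end{algorithmic}
\end{algorithm}

Until the proof of the theorem, we assume that $a<1$, that $\mathrm{TV}(p,v)\le d$, and that $p$ is polarized. Let $z,y,x$ be as in Algorithm~\ref{alg:main}, padding the prediction with zeros if $T'<3$. Every set $S$ is either \emph{light}, meaning $p(S)<c$, or \emph{heavy}, meaning $p(S)>1-c$. A \emph{core} is an inclusion-minimal heavy set. We use the following facts repeatedly.
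\begin{enumerate}[(P1)]
\item A set is heavy if and only if its complement is light. Any two heavy sets intersect.
\item A light set has true value less than $c+d\le U$, so it is feasible. Consequently, a set of true value above $U$ is heavy, and a set of true value below $L$ is light.
\item The predicted values of a heavy set and a light set differ by more than $1-2c=\mu$. In particular, every good in a core is large.
\item Every heavy set that contains $z$ contains a core that contains $z$.
\end{enumerate}
For (P4), take the goods of the set in non-increasing order of predicted value, starting with $z$, and stop as soon as they form a heavy set. Removing the last good leaves a light set, and hence so does removing any other.

For $W\subseteq M$, \emph{plan $W$} is the allocation that gives $W$ to agent 2 and everything else to agent 1. It is \emph{available} at a given moment if it agrees with all decisions made so far. To \emph{switch} to an available plan is to follow it until the end.

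\begin{lemma}\label{lem:core}
Let $W$ be a core. If $v(M\setminus W)\ge c-d$, then plan $W$ is $a$-EFX. This is the case whenever some $g\in W$ satisfies
\[
v(g)\le\theta(W,g):=1-c-p(W-g).
\]
Moreover, $\theta(W,g)>\mu$ for every $g\in W$.
\end{lemma}

\begin{proof}
The set $M\setminus W$ is light, hence feasible. For each $g\in W$ the set $W-g$ is light, so $a\cdot v(W-g)<a(c+d)=c-d$. This proves the first claim. If $v(g)\le\theta(W,g)$, then $v(W)\le v(g)+p(W-g)+d\le1-c+d$, which proves the second. Finally, $\theta(W,g)>1-2c=\mu$.
\end{proof}

We first deal with predictions that are dominated by one good or by three goods.

\begin{proposition}\label{prop:three}
If $\{z\}$ or $\{x,y\}$ is heavy, an $a$-EFX allocation can be computed online.
\end{proposition}

\begin{proof}
If $\{z\}$ is heavy, follow plan $\{z\}$. One bundle is a singleton and the other is light.

Suppose that $\{x,y\}$ is heavy, so that any two of $x,y,z$ form a heavy set. Let $f_1,f_2,f_3$ be these goods in order of arrival. Put $v_i:=v(f_i)$, $r:=1-v_1-v_2-v_3$, and $q:=\max\{p(f_2),p(f_3)\}$. Agent 2 will receive two of the three goods and nothing else, so the bundle of agent 1 will be light. For $\{i,j,k\}=\{1,2,3\}$, the pair $\{f_i,f_j\}$ is feasible if and only if $a\cdot\max\{v_i,v_j\}\le v_k+r$.

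If $v_1\ge a(q+d)$, agent 2 receives $\{f_2,f_3\}$, which is feasible. Otherwise she receives $f_1$. She then receives $f_2$ if $\{f_1,f_2\}$ is feasible, and $f_3$ if it is not.

It remains to show that one of these two pairs is feasible when $v_1<a(q+d)$. Let $\{j,k\}=\{2,3\}$ with $v_j\le v_k$, and suppose that $\{f_1,f_j\}$ is not feasible. Then $av_1>v_k+r$, and so $1=v_1+v_j+v_k+r<(1+2a)v_1$. On the other hand, $av_1>v_k\ge q-d>v_1/a-2d$. Therefore
\[
2d>\frac{1-a^2}{a}\,v_1>\frac{1-a^2}{a(1+2a)}=\delta\cdot\frac{(1+a)^2}{a(1+2a)}>\delta,
\]
which contradicts Lemma~\ref{lem:par}(i).
\end{proof}

Call a polarized prediction \emph{regular} if $\{z\}$ and $\{x,y\}$ are both light. Then every singleton is light, and so is every pair that does not contain $z$. For $a\ge a_2$, two test goods suffice.

\begin{proposition}\label{prop:high}
If $p$ is regular and $a\ge a_2$, an $a$-EFX allocation can be computed online.
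\end{proposition}

\begin{proof}
Let $Q:=\{z\}$ if $\{y,z\}$ is heavy, and $Q:=\emptyset$ otherwise. In both cases, every pair disjoint from $Q$ is light. In this proof, call a core \emph{admissible} if it contains $Q$. By (P4), every heavy superset of $Q$ contains an admissible core. Every core has a good outside $Q$, since singletons are light.

Let $t_1$ be the earliest good outside $Q$ that lies in an admissible core, and let $W_1$ be such a core. Let $t_2$ be the earliest good outside $Q$ that lies in an admissible core avoiding $t_1$, and let $W_2$ be such a core. The latter exists because $M-t_1$ is heavy. Then $t_1$ arrives before $t_2$, and $t_i$ is the earliest good of $W_i\setminus Q$.

\emph{The rule.} Give $Q$ to agent 2 and allocate all other goods by the greedy rule, with one exception: if $t_i$ arrives with $v(t_i)\le\mu$, switch to plan $W_i$ before allocating it.

\emph{The switch is possible.} Let $P$ be the set of goods outside $Q$ that arrive no later than $t_2$. The pair $\{t_1,t_2\}$ is light, so its complement contains an admissible core. By the choice of $t_2$, this core is disjoint from $P$. Hence $P$ is light, and the greedy rule rejects no good of $P$. So if $t_i$ arrives and no switch has yet occurred, plan $W_i$ is available. If the rule switches, the result is $a$-EFX by Lemma~\ref{lem:core}.

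\emph{Runs without a switch.} Now $t_1,t_2\in B_1$, so $ah=2\mu<v(B_1)\le U$. It suffices to prove that $v(B_2-g)\le h$ for every $g\in B_2$.

If $g$ was rejected, then $v(B_2-g)<L$ by~\eqref{eq:rej}. So $B_2-g$ is light, and $v(B_2-g)<c+d$ as well. Thus $v(B_2-g)<h$.

The remaining case is $g=z\in Q$. Here $\{y,z\}$ is heavy, and all goods of $B_2-z$ were rejected. We show that $p(B_2-z)<c-\mu$. By Lemma~\ref{lem:par}(iii), this gives $v(B_2-z)<c-\mu+d\le h$. There are two cases.

(i) $|B_2-z|\le1$. The heavy set $M-z$ contains a core, and hence at least two large goods. So $p(x)>\mu$. Since $\{x,y\}$ is light, $p(B_2-z)\le p(y)<c-\mu$.

(ii) $B_2-z$ contains distinct goods $b$ and $b'$. As shown above, $B_2-b$ and $B_2-b'$ are light. In particular $\{b,z\}$ is light. Comparing it with $\{y,z\}$ by (P3) gives $p(b)<p(y)-\mu\le p(z)-\mu$. Hence $p(B_2-z)=p(B_2-b)+p(b)-p(z)<c-\mu$.
\end{proof}

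For $a<a_2$, two goods of value $\mu$ no longer give agent 1 enough. We use a third test good when there is one, and we change strategy in the single configuration where testing can fail.

\begin{proposition}\label{prop:low}
If $p$ is regular and $a<a_2$, an $a$-EFX allocation can be computed online.
\end{proposition}

\begin{proof}
We use Lemma~\ref{lem:par}(i) and (iv) throughout. Let $R:=M\setminus\{y,z\}$.

\medskip\noindent\emph{Step 1: when the greedy rule can fail.}
By Lemma~\ref{lem:greedy}, the greedy rule succeeds unless
\begin{equation}\label{eq:near}
p(y)>1-a-d\qquad\text{and}\qquad p(R)<aL+d .
\end{equation}
So we use the greedy rule if~\eqref{eq:near} is false, and assume~\eqref{eq:near} from now on. Then $R$ is light, because $aL+d<0.4\le c$. For $g\in R$ the pair $\{g,y\}$ is light, so
\[
v(g)<c-p(y)+d<c-(1-a)+2d\le3d=\frac{3c}{1+a}(1-a)<1-a .
\]
Hence, by Lemma~\ref{lem:greedy}, a failing run of the greedy rule satisfies
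\begin{equation}\label{eq:fail}
B_1=R,\qquad B_2=\{y,z\},\qquad v(R)<aL,\qquad v(z)<L.
\end{equation}

\medskip\noindent\emph{Step 2: test goods.}
In this proof, call a core \emph{admissible} if it contains $z$ but not $y$. For $i=1,2,3$, provided that $\{y,t_1,\dots,t_{i-1}\}$ is light, let $t_i$ be the earliest good of $R$ that lies in an admissible core avoiding $t_1,\dots,t_{i-1}$, and let $W_i$ be such a core. These exist by (P1), (P4) and the fact that $\{z\}$ is light. By regularity, $t_1$ and $t_2$ are always defined. The test goods arrive in the order of their indices, and $t_i$ is the earliest good of $W_i-z$.

The \emph{guarded rule} is the greedy rule with one exception: if $t_i$ arrives with $v(t_i)\le\theta(W_i,t_i)$ and plan $W_i$ is available, it switches to that plan. We claim that if the guarded rule fails, then all of the following hold.
\begin{enumerate}[(C1)]
\item $\{y,t_1,t_2\}$ is heavy.
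\item $\mu<v(t_1)<aL-\mu$.
\item Both $t_1$ and $t_2$ arrive before both $y$ and $z$.
\item If $\{z,t_1\}$ is light, then so is $\{z,t_2\}$.
\end{enumerate}
By Lemma~\ref{lem:core}, a failing run contains no switch. It is therefore a failing run of the greedy rule, and~\eqref{eq:fail} holds. Let $P$ be the set of goods of $R$ that arrive before $y$. Since $y$ is rejected, $v(P+y)>U$. So $P+y$ is heavy and meets every $W_i$. As $y\notin W_i$, the core $W_i$ meets $P$, and hence $t_i\in P$.

Thus, when $t_i$ arrives, $y$ has not arrived, $z$ is with agent 2 if it has arrived, and all other earlier goods are with agent 1 and lie outside $W_i$. So plan $W_i$ is available. Since there was no switch,
\[
v(t_i)>\theta(W_i,t_i)>\mu\qquad\text{for every defined }t_i .
\]
Since $v(R)<aL\le3\mu$, the good $t_3$ is not defined. This gives (C1). Condition (C2) follows from $v(t_1)+v(t_2)<aL$.

For (C3), it remains to show that $t_2$ arrives before $z$. When $z$ is rejected, agent 1 has value greater than $U-v(z)>\delta$. If $t_2$ arrived later, we would get $v(R)>\delta+\mu\ge aL$, contradicting~\eqref{eq:fail}.

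For (C4), suppose that $\{z,t_1\}$ is light and $\{z,t_2\}$ is heavy. Then $p(z)<c-\mu$ because $t_1$ is large, and $W_2=\{z,t_2\}$ by minimality. So $\theta(W_2,t_2)=1-c-p(z)>2\mu$. This gives $v(R)>3\mu\ge aL$, again a contradiction. The claim is proved.

\medskip\noindent\emph{Step 3: the remaining configuration.}
Conditions (C1)--(C4) depend only on $p$ and $v(t_1)$. The algorithm runs the guarded rule until $t_1$ arrives, and then checks them. If one is false, it continues with the guarded rule, which succeeds by Step 2.

Suppose that all four hold. By (C3), all goods before $t_1$ belong to the light set $R$, so they went to agent 1. Let $N:=R\setminus\{t_1,t_2\}$, and let $N_0$ be the set of goods of $N$ that arrive before $t_2$. The algorithm \emph{gives $t_1$ to agent 2} and all of $N_0$ to agent 1. It then sees $t_2$. Put $u:=v(t_1)$ and $w:=v(t_2)$. By (C2),
\begin{equation}\label{eq:u}
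\mu<u<0.171<0.207\cdot0.829<\delta(1-u).
\end{equation}
By (C1), the set $N+z$ is light, and hence so is $N+y$. There are three cases.

\smallskip
(i) $w\le\delta(1-u)$. Give $t_2$ to agent 2 and all of $N$ to agent 1. The first of $y,z$ to arrive goes to agent 2 if it forms a feasible bundle with $t_1$ and $t_2$, and to agent 1 otherwise. The second goes to the other agent. The bundle of agent 1 is light, so it suffices to show that one of $\{t_1,t_2,y\}$ and $\{t_1,t_2,z\}$ is feasible.

Let $f\in\{y,z\}$ have the smaller true value, and let $B:=\{t_1,t_2,f\}$. Put $m:=\min\{u,w\}$ and $m':=\max\{u,w\}$. By~\eqref{eq:u} and the case assumption, $m'\le\delta(1-u)\le\delta(1-m)$. Since $v(f)\le(1-m-m')/2$,
\[
v(B)\le\frac{1+m+m'}{2}\le\frac{1+\delta}2+\frac{1-\delta}2\,m=U+Lm .
\]
So $B$ is feasible if $v(f)\ge m$. If $v(f)<m$, then $v(B)<2u+\delta<0.6<U$, and $B$ is feasible too.

\smallskip
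(ii) $w>\delta(1-u)$ and $\{z,t_1\}$ is heavy. Switch to plan $\{z,t_1\}$, which is available and gives agent 1 a light bundle. By~\eqref{eq:near}, and since $L>\delta$ and $u>\mu$,
\[
v(y)>1-a-2d\ge c-3d=(L-\delta)(1-\mu)\ge(L-\delta)(1-u).
\]
Agent 1 receives $t_2$ and $y$, so her value exceeds $L(1-u)$. Hence $v(\{z,t_1\})<U+Lu$, and this bundle is feasible if $v(z)\ge u$. If $v(z)<u$, its value is less than $2u<U$, and it is feasible too.

\smallskip
(iii) $w>\delta(1-u)$ and $\{z,t_1\}$ is light. By (C4), $\{z,t_2\}$ is light. We first show that $S:=N_0\cup\{t_2,y\}$ is light. Otherwise $N_0\cup\{t_2,z\}$ is heavy, and by (P4) it contains an admissible core avoiding $t_1$. By the choice of $t_2$, this core avoids $N_0$. It therefore lies in the light set $\{z,t_2\}$, which is impossible.

Hence $M\setminus S$ contains a core $W$. It contains $t_1$, since otherwise it would lie in the light set $N+z$. So plan $W$ is available, and the algorithm switches to it. Adding the predicted values of the light sets $\{z,t_1\}$, $\{z,t_2\}$ and $N+z$ gives $3p(z)+p(R)<3c$. Using~\eqref{eq:near}, $1-c=c+\mu$ and $\mu\ge aL/3$, we get
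\[
p(y)=1-p(z)-p(R)>1-c-\tfrac23\,p(R)>c+\mu-\tfrac23(aL+d)\ge c-\frac{aL+2d}{3}>c-0.166 .
\]
By~\eqref{eq:u}, $w>0.171$. Since $t_2,y\notin W$, we obtain $v(M\setminus W)\ge w+p(y)-d>c-d$. So plan $W$ is $a$-EFX by Lemma~\ref{lem:core}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
If $a=1$, then $v=p$. An exact EFX allocation is obtained by taking the goods in non-increasing order of value and giving each to a currently poorer agent~\cite[Proposition 8]{MP25}. Unpredicted goods have value $0$ and come last in this order. If $a<1$, Propositions~\ref{prop:blind}, \ref{prop:three}, \ref{prop:high} and~\ref{prop:low} cover all predictions.

By (P3), every core is a subset of the at most $12$ large goods. So once the goods are sorted, all cores and test goods can be found with a constant number of further operations. During the run, the algorithm stores the value of agent 1, a constant number of observed values, and one availability bit for each of at most three plans. Each arrival therefore takes $O(1)$ operations.
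\end{proof}

The two theorems also determine the best factor for a given error bound.

\begin{corollary}\label{cor:inverse}
Let $D_0:=(7\sqrt5-15)/6$. For two identical agents and a known error bound $D$, the best EFX factor that can be guaranteed is $\varphi-1$ if $D\ge D_0$. If $D<D_0$, it is the unique $a\in(\varphi-1,1]$ with $d^*(a)=D$. In particular, it equals $\frac{1-2D}{1+3D}$ when $D\le d^*(a_3)\approx0.0412$.
\end{corollary}

\begin{proof}
The function $d^*$ is continuous and strictly decreasing, $d^*(1)=0$, and $d^*(a)\to D_0$ as $a\downarrow\varphi-1$. The factor $\varphi-1$ is attainable without predictions~\cite[Theorem 2]{MP25}. The claims now follow from Theorems~\ref{thm:neg} and~\ref{thm:pos}.
\end{proof}

\begin{example}
At accuracy $0.945$, the bounds~\eqref{eq:old} place the best factor between about $0.734$ and $0.78$. By Corollary~\ref{cor:inverse}, it lies between $0.766$ and $0.767$. For the target $a=0.9$, the bounds~\eqref{eq:old} place the largest tolerable error between about $0.0181$ and $0.025$. Its exact value is $1/47\approx0.0213$.
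\end{example}

\section{Conclusions and open problems}

We have determined the exact trade-off between prediction accuracy and EFX approximation for two agents with identical additive valuations. Since the hard instances can be taken to have positive values, the threshold is the same for the weaker version of EFX in which only positively valued goods are removed.

Several questions from~\cite{MP25} remain open. For two agents with different valuations, error $\frac{1-a}{3(1+a)}$ is tolerable~\cite[Corollary 6]{MP25}. Theorem~\ref{thm:neg} applies to that setting too, and for $1/\sqrt2<a<1$ it is stronger than the bound $\frac{1-a}{4}$ of~\cite[Theorem 9]{MP25}, but a gap remains. For three or more identical agents the exact threshold is unknown, and our division of sets into light and heavy has no obvious counterpart. Finally, Algorithm~\ref{alg:main} is tuned to a known error bound. It would be interesting to know how close to the curve $d^*$ one can stay without this knowledge.

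\end{document}
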